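\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{formula}[thm]{Berger--Wang Formula}
\newtheorem{problem}[thm]{Problem}
\newtheorem{Barabanov}[thm]{Extremal norm theorem}
\newtheorem{Example}{Example}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Generic spectral finiteness for a pair of $d\times d$ matrices one of which has rank two, under sign conditions or near rank one}
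\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pair $\{S_1,S_2\}$ of real $d\times d$ matrices is known to have the spectral finiteness property when $S_2$ has rank one. For rank two there are counterexamples, and we bound their size. Let $U$ be a real $d\times2$ matrix and $V$ a real $2\times d$ matrix such that no $VS_1^nU$, $n\ge0$, has negative determinant or is a nonzero scalar matrix. Let $N\ne0$ be a real nilpotent $2\times2$ matrix whose kernel avoids an explicit countable set of lines. We prove that $\{S_1,U(I+tN)V\}$ has the finiteness property for all real $t$ outside a set of Hausdorff dimension zero. The rank-one theorem is a special case. We also prove that the counterexamples have Hausdorff codimension at least one among nonnegative tuples in which every matrix but the first has rank two. The same holds, with no sign condition, among pairs with $S_2$ of rank two that are close to a pair in which $S_2$ has rank one and the joint spectral radius exceeds $\rho(S_1)$.
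\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS=\{S_1,\ldots,S_K\}\subset\R^{d\times d}$, where $d\ge2$. For a word $w=(i_1,\ldots,i_n)$ write $|w|=n$ and $S_w=S_{i_1}\cdots S_{i_n}$. The \emph{joint spectral radius} of Rota and Strang \cite{RS} and the \emph{generalized spectral radius} of Daubechies and Lagarias \cite{DL} are
\begin{equation*}
\hat\rho(\bS)=\lim_{n\to\infty}\sup_{|w|=n}\|S_w\|^{1/n}
\qquad\textrm{and}\qquad
\rho(\bS)=\sup_{|w|\ge1}\rho(S_w)^{1/|w|},
\end{equation*}
where $\rho(S_w)$ is the ordinary spectral radius. The two numbers agree \cite{BW}.

\begin{formula}
Every bounded set $\bS\subset\R^{d\times d}$ satisfies $\hat\rho(\bS)=\rho(\bS)$.
\end{formula}

The set $\bS$ has the \emph{spectral finiteness property} if the supremum defining $\rho(\bS)$ is attained. Otherwise we call it a \emph{counterexample}. Lagarias and Wang \cite{LW} conjectured that every finite set has this property. Bousch and Mairesse \cite{BM} found counterexamples among pairs of $2\times2$ matrices; see also \cite{BTV,HMST}. Maesumi \cite{Mae} then conjectured that the counterexamples have Lebesgue measure zero.

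In arbitrary dimension, the property can be forced by a rank condition. Dai, Huang, Liu and Xiao \cite{DHLX} proved it for every pair one of whose members has rank one. Liu and Xiao \cite{LX} and Morris \cite{Mor} extended this to finite sets with at most one member of rank greater than one. Morris showed more generally that deleting the rank-one members of a counterexample leaves a counterexample with the same joint spectral radius.

For rank two, the closest results we know concern $d=2$. Morris and Sidorov \cite{MS} found that the exceptional parameters have Hausdorff dimension zero in certain families $\{A_0,tA_1\}$ whose optimal sequences are Sturmian. Jenkinson and Pollicott \cite{JP} studied an open set of families with Sturmian optimal sequences. Laskawiec \cite{Las} described the optimal products in large regions of pairs, including all nonnegative pairs. Bochi and Rams \cite{BR} proved that the optimal sequences of a dominated, nonoverlapping $2\times2$ family have zero entropy. This suggests the following question.

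\begin{problem}\label{prob}
How large is the set of counterexamples $\{S_1,S_2\}\subset\R^{d\times d}$ in which $S_2$ has rank two?
\end{problem}

Our first theorem fixes all the matrices but one, and moves the last one along a line. Let $\bA$ be a nonempty finite subset of $\R^{d\times d}$, and let $U\in\R^{d\times2}$ and $V\in\R^{2\times d}$. The \emph{compressions} are the $2\times2$ matrices $VPU$, where $P$ is the identity or a product of members of $\bA$. Let $\Lambda$ be the countable set of real eigenlines of the nonscalar matrices among $M$, $M^{-1}M'$ and $M'M^{-1}$, where $M,M'$ range over the invertible compressions.

\begin{thm}\label{thmA}
Suppose that no compression has negative determinant or is a nonzero scalar matrix. Let $N\in\R^{2\times2}$ be nonzero and nilpotent, with $\ker N\notin\Lambda$, and put
\begin{equation*}
\bS_t=\bA\cup\{U(I+tN)V\}.
\end{equation*}
Then, for all $t\in\R$ outside a set of Hausdorff dimension zero, either $\rho(\bS_t)=\rho(\bA)$ or $\bS_t$ has the finiteness property. In particular, if $\bA=\{S_1\}$, the pair $\bS_t$ has the finiteness property for all these $t$.
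\end{thm}

This contains the theorem of \cite{DHLX}. Given a rank-one matrix $uv$, take
\begin{equation*}
U=\begin{bmatrix}u&0\end{bmatrix},\qquad V=\begin{bmatrix}v\\0\end{bmatrix},\qquad N=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\end{equation*}
All compressions are singular, $\Lambda$ is empty, and $\bS_t=\bA\cup\{uv\}$ does not depend on $t$. So there is no exceptional parameter. Adding rank-one matrices one at a time gives the statements of \cite{LX,Mor} quoted above.

The next two theorems also cover cases with determinants of both signs. Let $\cM_K$ be the manifold of tuples $(S_1,\ldots,S_K)$ of real $d\times d$ matrices in which $S_1$ is arbitrary and $S_2,\ldots,S_K$ have rank two. Its dimension is $d^2+(K-1)(4d-4)$. Call a subset of $\cM_K$ \emph{thin} if its Hausdorff dimension is at most $\dim\cM_K-1$. A thin set has measure zero in $\cM_K$.

\begin{thm}\label{thmB}
For all $d\ge2$ and $K\ge2$, the counterexamples in $\cM_K$ with nonnegative entries form a thin set.
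\end{thm}

\begin{thm}\label{thmC}
For all $d\ge2$, the counterexamples in each of the following subsets of $\cM_2$ form a thin set:
\begin{enumerate}
\item[$\mathrm{(1)}$] the pairs such that $(\tr S_1^nS_2)^2\ge\tr\big((S_1^nS_2)^2\big)$ for all $n\ge0$;
\item[$\mathrm{(2)}$] the pairs in a suitable open neighbourhood of
$\{(A,B)\colon \operatorname{rank}B=1,\ \rho(A)<\rho(\{A,B\})\}$.
\end{enumerate}
\end{thm}

As in \cite{DHLX}, we cut a product at each occurrence of the low-rank matrix. For rank one this leaves a product of scalars. For rank two it leaves a product of compressions, which need not commute. There may be arbitrarily many relevant compressions, so they cannot be perturbed independently. We show instead that, outside a small set of parameters, a counterexample would produce an aperiodic Jacobi operator for which only finitely many gap labels are possible, and that Kotani theory forbids this.

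Several ideas come from earlier work. The set of optimal sequences is treated as in \cite{Mor2}. Its monotonicity, and the use of monotonicity to bound entropy, go back to \cite{BM,BR}. Discarding parameters at which two products are extremely close follows \cite{Hoc,ST}. The passage from Kotani's theorem to a spectrum of measure zero follows \cite{DaL}, and the use of finitely many leading sequences for that purpose follows \cite{GLNS}.

Section~\ref{sec2} contains the proofs. Section~\ref{sec3} gives examples, which show in particular that exceptional sets are unavoidable. Section~\ref{sec4} records the part of Problem~\ref{prob} that we leave open.

\section{Finiteness property in the presence of a rank-two matrix}\label{sec2}

We first prove a theorem on polynomial families of $2\times2$ matrices, and then deduce Theorems~\ref{thmA}--\ref{thmC} from it.

Let $\A$ be a finite alphabet whose letters have integer \emph{durations} $\tau_a\ge1$. The duration $\tau(w)$ of a word is the sum of the durations of its letters. A family $(M_a)_{a\in\A}$ of real $2\times2$ matrices is \emph{exceptional} if
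\begin{equation*}
\varrho=\sup_w\rho(M_w)^{1/\tau(w)}
\end{equation*}
is not attained.

Let $T$ be the left shift on $\A^\Z$. For a subshift $X$, let $X_n$ consist of the sequences all of whose subwords of length $n+1$ occur in $X$. The \emph{Rauzy graph} of order $n$ has the words of $X$ of length $n$ as vertices and those of length $n+1$ as edges. Let $\cC_n$ be the set of words read along its simple cycles. For $w\in\cC_n$, the periodic sequence $w^\infty$ belongs to $X_n$.

We write $[\cdot,\cdot]$ for the determinant of two columns or of two rows. The line spanned by $(\zeta,1)^\top$ is identified with the point $\zeta$ of the Riemann sphere, and a \emph{disc} is a closed round disc on this sphere. The notation $M\Delta'\Subset\Delta$ means that $M$ annihilates no line of $\Delta'$ and maps $\Delta'$ into the interior of $\Delta$.

Now let the entries of $M_a(z)$ be polynomials in $z\in\CC^p$ with real coefficients. For a subshift $Y$, let $\cD(Y)$ be the open set of those $z$ for which there are discs $\Delta(x)$, locally constant in $x\in Y$, with
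\begin{equation*}
M_{x_0}(z)\Delta(Tx)\Subset\Delta(x)\qquad\forall x\in Y.
\end{equation*}
A real affine line $z(t)$, extended to $t\in\CC$, is a \emph{Jacobi line} if
\begin{equation}\label{eq:jac}
M_a(z(t))=c_a\begin{bmatrix}1&\alpha_a\\0&1\end{bmatrix}
\begin{bmatrix}0&-\gamma_a^2\\1&0\end{bmatrix}
\begin{bmatrix}1&t-\beta_a\\0&1\end{bmatrix}\qquad\forall a\in\A,
\end{equation}
where the constants are real, $c_a\ne0$, $\gamma_a>0$, the $\alpha_a$ are distinct, and the $\beta_a$ are distinct. This matrix acts by $\zeta\mapsto\alpha_a-\gamma_a^2/(\zeta+t-\beta_a)$. For $\operatorname{Im}t>0$ it maps the disc $\{\operatorname{Im}\zeta\ge-\frac12\operatorname{Im}t\}\cup\{\infty\}$ into its interior. Hence $z(t)\in\cD(\A^\Z)$ for such $t$.

\begin{thm}\label{core}
Let $\cD\subset\cD(\A^\Z)$ be a connected open set containing $\{z(t)\colon\operatorname{Im}t>0\}$ for some Jacobi line. Then the set of real $z\in\overline{\cD}$ at which the matrices $M_a(z)$ are invertible and form an exceptional family has Hausdorff dimension at most $p-1$.
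\end{thm}

The proof uses the following classical result and four lemmas.

\begin{Barabanov}[\cite{Bar,Wir}]\label{bar}
If a compact set $\bS\subset\R^{d\times d}$ has no common invariant subspace other than $0$ and $\R^d$, then there is a norm on $\R^d$ such that $\|S\|\le\rho(\bS)$ for all $S\in\bS$.
\end{Barabanov}

The first lemma collects standard facts on dominated products. Put $\phi_w(z)=\tau(w)^{-1}\log\rho(M_w(z))$.

\begin{lem}\label{dom}
For $x\in Y$ and $z\in\cD(Y)$ there are a column direction $\xi(x,z)$, depending only on $(x_j)_{j\ge0}$, and a row direction $\eta(x,z)$, depending only on $(x_j)_{j<0}$. They are jointly continuous, holomorphic in $z$, and have the following properties, with constants locally uniform in $z$.
\begin{enumerate}
\item[$\mathrm{(1)}$] For some $\theta<1$ and $w=x_0\cdots x_{n-1}$, the matrix $M_w/\|M_w\|$ is within $O(\theta^n)$ of a rank-one matrix with column direction $\xi(x)$ and row direction $\eta(T^nx)$.
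\item[$\mathrm{(2)}$] $M_{x_0}\xi(Tx)=\xi(x)$ and $\eta(x)M_{x_0}=\eta(Tx)$ as directions. For any discs as in the definition of $\cD(Y)$, we have $\xi(x)\in\Delta(x)$ and $\ker\eta(x)\notin\Delta(x)$.
\item[$\mathrm{(3)}$] If $w^\infty\in Y$, then $\xi(w^\infty)$ is the eigenline of a simple, strictly dominant eigenvalue of $M_w$. The corresponding functions $\phi_w$ are pluriharmonic and locally uniformly bounded on $\cD(Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
After finitely many changes of basis, every $\Delta(x)$ is the unit disc $\Delta$. The relation $M\Delta\Subset\Delta$ says that $(\omega,1)M(\zeta,1)^\top\ne0$ whenever $|\omega|,|\zeta|\le1$. So it also holds for $M^\top$. By the Schwarz lemma, the nested images of $\Delta$ under the products shrink exponentially, and so do those under the transposed products. Their limits define $\xi$ and $\eta$, which are therefore continuous, holomorphic in $z$, and satisfy (2).

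Divide $M_w$ by its lower right entry, and call the resulting entries $m_{ij}$. Then $m_{12}$ is the image of $0$, and $m_{21}$ is its image under the transpose. The determinant $m_{11}-m_{12}m_{21}$ is the derivative at $0$, which is $O(\theta^n)$. This proves (1). It also shows that $\xi$ and $\eta$ do not depend on the choice of discs, and depend only on the stated coordinates.

In (3), the point $\xi(w^\infty)$ is an attracting fixed point, so its eigenvalue is strictly dominant and holomorphic. The modulus of this eigenvalue is a product of $|w|$ factors of the form $\|M_{x_0}\xi(Tx)\|/\|\xi(Tx)\|$, each bounded away from $0$ and $\infty$.
\end{proof}

The second lemma produces all our exceptional sets.

\begin{lem}\label{small}
Let $B\subset\CC^p$ be an open ball with real centre, and let $C_0\ge1$. There is $C_1>0$ with the following property. For each $n$, let $\cF_n$ be a finite set of holomorphic functions on $8B$ with $|f|\le C_0$ and $\sup_B|f|\ge e^{-D_n}$, where $D_n\ge1$. Suppose that $\eps>0$, that $l_n/D_n\to\infty$, and that
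\begin{equation}\label{eq:sum}
\sum_n\#\cF_n\;l_n^p\exp\Big(-\frac{\eps l_n}{C_1D_n}\Big)<\infty.
\end{equation}
Then the real points $z\in B$ such that $\min_{f\in\cF_n}|f(z)|\le e^{-l_n}$ for infinitely many $n$ form a set of Hausdorff dimension at most $p-1+\eps$.
\end{lem}

\begin{proof}
Take $B$ to be the unit ball. Let $n$ be large, fix $f\in\cF_n$, and drop the index $n$. Every point of $B$ lies on the complexification of a real line through its real part. The two-constants theorem on such a line gives a real $z_1\in2B$ with $|f(z_1)|\ge e^{-CD}$.

Let $R$ be a real cube of small side $\delta$ that meets $B$. On the complex line through $z_1$ and the centre of $R$, take the disc of radius $5$ about that centre. It meets $R$ in a segment whose harmonic measure, seen from $z_1$, is at least $c/\log(1/\delta)$. The two-constants theorem now gives $\sup_R|f|\ge\delta^{C'D}$. With $C_1=2C'$ and $\delta=\exp(-l/(C_1D))$, we get $\sup_R|f|>4e^{-l}$.

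A Taylor polynomial $P$ of degree $O(l)$ satisfies $|f-P|\le e^{-l}$ on $2B$. If $R$ contains a point where $|f|\le e^{-l}$, then $|P|$ takes values both below and above $3e^{-l}$ on $R$. So $R$ meets the proper real algebraic set $\{|P|^2=9e^{-2l}\}$. By Wongkew's theorem \cite{Won}, the $O(\delta)$-neighbourhood of a proper algebraic set of degree $O(l)$ has volume $O(l^p\delta)$ in a fixed ball. Thus $O(l^p\delta^{1-p})$ cubes of a $\delta$-grid cover the real points of $B$ where $|f|\le e^{-l}$. By \eqref{eq:sum}, the $(p-1+\eps)$-th powers of the sides of all these cubes, over all $f$ and $n$, have a finite sum.
\end{proof}

The third lemma is a form of two familiar properties of interval exchanges.

\begin{lem}\label{circle}
Let $X$ be an infinite minimal subshift, embedded in a circle so that $T$ preserves or reverses the order near each point of $X$. Then the following hold.
\begin{enumerate}
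\item[$\mathrm{(1)}$] There is a finite set $F\subset X$ such that every word of $X$ of length $n$ equals $y_{-j}\cdots y_{n-j-1}$ for some $y\in F$ and $0\le j<n$. In particular, $X$ has at most $n\,\#F$ words of length $n$.
\item[$\mathrm{(2)}$] The integers $q_n=\gcd\{\tau(w)\colon w\in\cC_n\}$ are bounded.
\end{enumerate}
\end{lem}

\begin{proof}
The set $X$ is a Cantor set. Call its complementary arcs \emph{gaps}. A gap $g$ with endpoints $x,y$ is \emph{regular} if $x_0=y_0$ and $Tx,Ty$ are the endpoints of a gap, which we denote by $Tg$. The map $g\mapsto Tg$ is injective.

Every sufficiently short gap is regular. Indeed, its endpoints satisfy $x_0=y_0$, and $Tx,Ty$ are close. A point of $X$ between $Tx$ and $Ty$ would have a preimage close to $x$, and by monotonicity that preimage would lie in $g$. Hence the set $F$ of endpoints of irregular gaps is finite.

The cylinder of a word of length $n$ is a proper clopen subset of $X$. So some gap $g$ has exactly one endpoint $x$ in it. The successive gaps $g,Tg,\ldots,T^{n-1}g$ cannot all be defined and regular. Thus $T^jx\in F$ for some $0\le j<n$, which proves (1).

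The Rauzy graph is strongly connected, and all its closed walks have duration divisible by $q_n$. So there is a locally constant $f\colon X\to\Z/q_n\Z$ with $f(Tx)=f(x)+\tau_{x_0}$. It takes at least $q_n/\max_a\tau_a$ values, and it jumps across only finitely many gaps. For regular $g$, it jumps across $g$ if and only if it jumps across $Tg$. Since $X$ has no periodic point, every jump lies in a finite maximal chain $g,Tg,\ldots,T^kg$. Each such chain ends in an irregular gap. The total number $Q_0$ of gaps in finite maximal chains is therefore finite and independent of $n$. So $f$ takes at most $\max(1,Q_0)$ values, which proves (2).
\end{proof}

We say that a sequence tends to zero \emph{rapidly} if it is $O(n^{-k})$ for every $k$. We use the following consequence of the three-balls inequality, and refer to it as \emph{propagation of smallness}. If locally uniformly bounded harmonic functions on a connected open set tend to zero rapidly on some ball, then they and their derivatives do so on every compact subset.

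\begin{lem}\label{jacobi}
Let $X$ be as in Lemma~\ref{circle}, and let $z(t)$ be a Jacobi line. Then
\begin{equation*}
\max_{w,w'\in\cC_n}\ \sup_{|t-\mathrm{i}|\le1/2}|\phi_w(z(t))-\phi_{w'}(z(t))|
\end{equation*}
does not tend to zero rapidly.
\end{lem}

\begin{proof}
Suppose that it does. For $x\in\A^\Z$, define a self-adjoint Jacobi operator on $\ell^2(\Z)$ by
\begin{equation*}
(J_x\psi)_j=\gamma_{x_j}\psi_{j-1}+b_j\psi_j+\gamma_{x_{j+1}}\psi_{j+1},\qquad b_j=\beta_{x_j}-\alpha_{x_{j+1}}.
\end{equation*}
For a solution of $J_x\psi=t\psi$, put $\Psi_j=(\alpha_{x_j}\psi_{j-1}-\gamma_{x_j}\psi_j,\ \psi_{j-1})^\top$. Then \eqref{eq:jac} gives
\begin{equation*}
M_{x_j}(z(t))\Psi_{j+1}=c_{x_j}\gamma_{x_j}\Psi_j.
\end{equation*}
So our matrices are transfer matrices of $J_x$, up to scalar factors.

For an invariant probability measure $\mu$, the density of states $\kappa_\mu$ is the $\mu$-average of the spectral measure of $J_x$ at the site $0$. It depends affinely and weakly continuously on $\mu$. We use the following standard facts \cite[Chapters 5 and 7]{Tes}. For ergodic $\mu$, the measure $\kappa_\mu$ has no atoms, and the Lyapunov exponent is given by the Thouless formula
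\begin{equation*}
L_\mu(t)=\int\log|t-s|\,d\kappa_\mu(s)-\int\log\gamma_{x_0}\,d\mu\ge0.
\end{equation*}
For an orbit of period $m$, an interval with endpoints outside the spectrum has $\kappa_\mu$-measure in $\frac1m\Z$. We also use Kotani's theorem: if the coefficients take finitely many values and $L_\mu$ vanishes on a real set of positive measure, then the coefficients are almost surely eventually periodic. See \cite{Kot}, and \cite[Chapter 5]{Tes} with \cite[Theorem 1.1]{Rem} for the Jacobi case.

Put $\nu_\mu=\kappa_\mu/\int\tau_{x_0}\,d\mu$, and write $\nu_w$ when $\mu$ is carried by the orbit of $w^\infty$. The Thouless formula gives
\begin{equation}\label{eq:thou}
\phi_w(z(t))=\frac1{\tau(w)}\sum_j\log|c_{w_j}|+\int\log|t-s|\,d\nu_w(s).
\end{equation}

\textbf{Step 1: $\nu_\mu$ is the same for all invariant measures $\mu$ on $X$.}
Differentiate \eqref{eq:thou} and use propagation of smallness. The Stieltjes transforms of $\nu_w-\nu_{w'}$ tend to zero on the upper half-plane. Hence $\nu_w-\nu_{w'}\to0$ weakly, uniformly over $w,w'\in\cC_n$.

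The weights that $\mu$ gives to the words of length $n+1$ form a circulation on the Rauzy graph. They therefore agree with those of a convex combination $\mu_n$ of the periodic measures of simple cycles. Now $\mu_n\to\mu$, and $\nu_{\mu_n}$ is a convex combination of the $\nu_w$ with $w\in\cC_n$. So $\nu_w\to\nu_\mu$, uniformly over $w\in\cC_n$. Thus $\nu=\nu_\mu$ does not depend on $\mu$, and neither does its normalization $\kappa=\kappa_\mu$.

\textbf{Step 2: almost every real $t$ has a neighbourhood that, for some $n$, misses the spectra of all $J_x$ with $x\in X_n$.}
Put $u(t)=\int\log|t-s|\,d\kappa(s)$. Choose an ergodic $\mu$ on $X$ that maximizes $g=\int\log\gamma_{x_0}\,d\mu$. As the $\alpha_a$ are distinct, $x_j$ and $b_j$ determine $x_{j+1}$. No point of $X$ is eventually periodic, so $(b_j)$ is never eventually periodic. Kotani's theorem gives $u(t)>g$ for almost every $t$.

For $x\in X$ and an integer interval $I$, let $J_I$ be the restriction of $J_x$ to $I$, and put $P_I(t)=\det(t-J_I)$. Each moment of the normalized zero distribution of $P_I$ is, up to $O(1/|I|)$, a Birkhoff average of a continuous function. By Step~1, the integral of that function is the same for all invariant measures. So the zero distributions tend to $\kappa$ as $|I|\to\infty$, uniformly in $x$. Consequently, uniformly in $x\in X$,
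\begin{equation}\label{eq:det}
\limsup_{|I|\to\infty}\frac{\log|P_I(t)|}{|I|}\le u(t)\quad\textrm{for each }t,
\qquad
\frac{\log|P_I|}{|I|}\to u\quad\textrm{in }L^1_{\mathrm{loc}}(\R).
\end{equation}
The first statement uses the upper semicontinuity of $s\mapsto\log|t-s|$. The second uses the continuity of $s\mapsto\log|\cdot-s|$ into $L^1_{\mathrm{loc}}$.

For each $m$, consider the $9\,\#F$ \emph{reference boxes}: the restrictions of $J_y$ to $[(i-2)m,(i+2)m]$, for $y\in F$ and integers $|i|\le4$. Along a subsequence of $m$, the second limit in \eqref{eq:det} holds almost everywhere for all reference boxes. Fix such a $t$ with $u(t)>g$.

Let $I=[i_1,i_2]$ be a reference box, and let $k\in I$ be at distance at least $m$ from both ends. Cramer's rule, \eqref{eq:det} and the maximality of $g$ give
\begin{equation*}
|(J_I-t)^{-1}(k,i_2)|=\frac{|P_{[i_1,k-1]}(t)|}{|P_I(t)|}\prod_{j=k+1}^{i_2}\gamma_{y_j}
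\le e^{-m(u(t)-g)+o(m)}.
\end{equation*}
The same bound holds for the entry $(k,i_1)$.

Now let $x\in X_{8m}$ and $k\in\Z$. Apply Lemma~\ref{circle}(1) to $x_{k-4m}\cdots x_{k+4m}$. It shows that $k$ lies within $m/2$ of the centre of an interval on which $J_x$ is a copy of a reference box. The resolvent identity on that interval gives, for every $\psi\in\ell^2(\Z)$,
\begin{equation*}
|\psi_k|\le\sum_{|j-k|\le4m}\Big(e^{-cm}|\psi_j|+C_m|((J_x-t)\psi)_j|\Big),
\end{equation*}
where $c>0$. For one sufficiently large $m$ in the subsequence, this implies $\|\psi\|_2\le C_m'\|(J_x-t)\psi\|_2$ for all $x\in X_{8m}$. The claim follows.

\textbf{Step 3: counting gap labels.}
Let $Q$ be an integer larger than every $q_n$. Since $\nu$ has no atoms, we can choose points $t_0<\cdots<t_Q$ as in Step~2 so that each $I_j=(t_{j-1},t_j)$ has positive $\nu$-measure. Let $\Omega$ be the union of $\CC\setminus\R$ and small neighbourhoods of these points. It is connected.

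By \eqref{eq:thou}, for large $n$ the functions $\phi_w(z(t))$, $w\in\cC_n$, are harmonic and locally uniformly bounded on $\Omega$. The derivatives of their differences therefore tend to zero rapidly on compact subsets of $\Omega$. Integrating around the circle with diameter $I_j$, we obtain
\begin{equation*}
\max_{w,w'\in\cC_n}|\nu_w(I_j)-\nu_{w'}(I_j)|=o(n^{-2}).
\end{equation*}
But $\tau(w)\nu_w(I_j)$ is an integer, and $\tau(w)=O(n)$ by Lemma~\ref{circle}(1). So for large $n$ the number $\nu_w(I_j)$ is the same for all $w\in\cC_n$, and hence lies in $\frac1{q_n}\Z$. It is positive by Step~1. Thus $1\ge\nu_w(\R)\ge Q/q_n>1$, a contradiction.
\end{proof}

We can now prove the theorem on families.

\begin{proof}[\textbf{Proof of Theorem~\ref{core}}]
Fix $\eps>0$. We shall specify countably many sets of dimension at most $p-1+\eps$, called \emph{discarded sets}, that cover the set in question. Suppose that $z_0$ belongs to the set in question but to no discarded set.

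\textbf{Step 1: optimal sequences.}
Put $\tM_a=\varrho^{-\tau_a}M_a(z_0)$. These matrices have joint spectral radius $1$, and all their products have spectral radius less than $1$. So they are not simultaneously triangularizable, and $\theta_0=\max_a|\det\tM_a|<1$. Choose a norm as in Theorem~\ref{bar}, and give rows the dual norm.

There are products of norm $1$ of every length. So the sequences all of whose subwords $w$ satisfy $\|\tM_w\|=1$ form a nonempty subshift. Let $X$ be a minimal subset of it. It has no periodic point, and is therefore infinite.

For $x\in X$, choose a unit row and a unit column that realize the norm of $\tM_{x_{-n}}\cdots\tM_{x_n}$, and let $n\to\infty$ along a subsequence. We obtain unit columns $v_j$ and unit rows $\ell_j$ with
\begin{equation*}
v_j=\tM_{x_j}v_{j+1},\qquad\ell_{j+1}=\ell_j\tM_{x_j},\qquad\ell_jv_j=1\qquad\forall j\in\Z.
\end{equation*}
If $x,x'\in X$ both begin with a word $w$ of length $n$, then any such choices satisfy
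\begin{equation}\label{eq:contr}
[v_0,v_0']=\det\tM_w\cdot[v_n,v_n'].
\end{equation}
There is a similar identity for rows. It follows that $(v(x),\ell(x))=(v_0,\ell_0)$ is unique up to a common sign. Moreover, $\pm v(x)$ is a continuous function of $(x_j)_{j\ge0}$, and $\pm\ell(x)$ is a continuous function of $(x_j)_{j<0}$.

Take $k(x)\in\ker\ell(x)$ with $[k(x),v(x)]=1$. In the coordinates $\zeta k+v$, the matrix $\tM_{x_0}$ acts by $\zeta\mapsto(\det\tM_{x_0})\zeta$. Approximating the discs $|\zeta|\le1$ by locally constant ones, we find that $z_0\in\cD(Y)$ for $Y=X_n$ and some $n$. By Lemma~\ref{dom}(1), the directions $\xi(x,z_0)$ and $\eta(x,z_0)$ are real, and for $x\in X$ they are those of $v(x)$ and $\ell(x)$.

\textbf{Step 2: separation of directions.}
Put $\mathbf{e}=(1,\mathrm{i})^\top$. Choose a ball $B\ni z_0$, with rational radius and rational real centre, such that $\overline{9B}\subset\cD(Y)$ and such that $\mathbf{e}^\top\xi$ and $\eta\mathbf{e}$ do not vanish on $Y\times\overline{9B}$. There are only countably many possible pairs $(Y,B)$, so we may regard this pair as fixed.

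Normalize $\mathbf{e}^\top\xi=\eta\mathbf{e}=1$, and put $\sigma_w=\mathbf{e}^\top M_w\mathbf{e}$. For long words $w=x_0\cdots x_{n-1}$ of $Y$, Lemma~\ref{dom} gives $\sigma_w\ne0$ and
\begin{equation}\label{eq:rankone}
M_w=\sigma_w\big(\xi(x)\eta(T^nx)+O(\theta^n)\big)\quad\textrm{on }9B.
\end{equation}

We claim that none of the functions
\begin{equation}\label{eq:sep}
[\xi(x,\cdot),\xi(y,\cdot)]\quad(x_0\ne y_0),\qquad
[\eta(x,\cdot),\eta(y,\cdot)]\quad(x_{-1}\ne y_{-1}),
\end{equation}
with $x,y\in Y$, vanishes identically on $B$. Otherwise the two directions would agree on the connected set $B\cup\cD$, and hence at $z(t)$ for $\operatorname{Im}t>0$. For large $|t|$, every $M_a(z(t))$ maps the disc $|\zeta|\le|t|/2$ into its interior. So Lemma~\ref{dom}(2) and \eqref{eq:jac} give
\begin{equation*}
\xi(x,z(t))=\alpha_{x_0}+O(1/|t|),\qquad\ker\eta(x,z(t))=\beta_{x_{-1}}-t+O(1/|t|)
\end{equation*}
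as points of the sphere. Since the $\alpha_a$ are distinct and the $\beta_a$ are distinct, the claim follows. By compactness of $Y$, the suprema on $B$ of the moduli of the functions \eqref{eq:sep}, and of products of two of them, are bounded below by a positive constant.

\textbf{Step 3: $X$ has zero entropy.}
Consider words $u,u'$ of $Y$ of length $m$ that are rearrangements of each other, and that have different first letters and different last letters. Put
\begin{equation*}
G_{u,u'}=\frac{\det(M_u-M_{u'})}{\sigma_u\sigma_{u'}}.
\end{equation*}
As $\det M_u=\det M_{u'}$, both determinants are $O(\theta^m|\sigma_u\sigma_{u'}|)$. If $x,x'\in Y$ begin with $u,u'$, then \eqref{eq:rankone} gives
\begin{equation*}
G_{u,u'}=-[\xi(x),\xi(x')]\,[\eta(T^mx),\eta(T^mx')]+O(\theta^m).
\end{equation*}
For large $m$, Lemma~\ref{small} applies to these at most $(\#\A)^{2m}$ functions, with $D_m$ constant and $l_m=Lm$ for a large constant $L$. We discard the resulting set.

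Suppose that $X$ carries an invariant measure of entropy $h>0$. The function $\pm\ell$ never takes the same value twice on an orbit, since a repetition would give a product with eigenvalue $\pm1$. So its distribution has no atoms. Only countably many unit rows attain their norm on a whole segment of the unit sphere. Therefore $\pm v$ is almost everywhere a function of $\pm\ell$, and hence of the past $(x_j)_{j<0}$.

Let $W=x_0\cdots x_{n-1}$, so that $H(W)=nh+o(n)$ and $H(W\mid\textrm{past})=nh$. Divide the real projective line into $\lceil\theta_0^{-jn}\rceil$ equal arcs, and let $\cP_j$ be the partition of $X$ according to the arc containing $v(x)$. By \eqref{eq:contr}, knowing $W$ and $T^{-n}\cP_j$ leaves a bounded number of possibilities for $\cP_{j+1}$. Since $\cP_{j+1}$ is determined by the past,
\begin{equation*}
H(\cP_{j+1})+nh\le H(\cP_{j+1},W)\le H(\cP_j)+H(W)+O(1).
\end{equation*}
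By induction, $H(\cP_j)=o(n)$ for each fixed $j$.

Condition $W$ on $\cP_j$, on $T^{-n}\cP_j$, and on the number of occurrences of each letter in $W$. The remaining entropy is $nh-o(n)$. So, for large $n$, there are unit columns $v_*,v_*'$ and at least $e^{nh/2}$ words $w$ of $X$ of length $n$, all rearrangements of each other, such that
\begin{equation*}
\tM_wv_*'=\pm v_*+O(\theta_0^{jn}).
\end{equation*}
At least half of these words have the same sign, and any two of those satisfy $\det(\tM_w-\tM_{w'})=O(\theta_0^{jn})$.

Delete the longest common prefix and suffix of two such words. This leaves words $u,u'$ as above, of some length $m\le n$. At most $n(\#\A)^m$ words differ from a given one only within a window of length $m$. So we can choose the pair so that $m\to\infty$ with $n$. The letters are invertible and $\|\tM_u\|=\|\tM_{u'}\|=1$. Hence \eqref{eq:rankone} gives $|G_{u,u'}(z_0)|\le C^n\theta_0^{jn}$ for large $n$, with $C$ independent of $j$. For a large fixed $j$, this is at most $e^{-Lm}$. Then $z_0$ is in the discarded set, contrary to assumption. By the variational principle, $X$ has zero topological entropy.

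\textbf{Step 4: $X$ embeds in a circle.}
Let $Y'\subset Y$ be a subshift of finite type with entropy less than $\eps'$. For each of its words of length $n$, choose a point of $Y'$ that carries this word at the positions $0,\ldots,n-1$, and one that carries it at $-n,\ldots,-1$. Let $\cF_n$ consist of the functions \eqref{eq:sep} formed from the chosen points. Then $\#\cF_n=O(e^{2\eps'n})$.

If $\eps'$ is small enough, depending only on $Y$, $B$ and $\eps$, Lemma~\ref{small} applies with $D_n$ constant and $e^{-l_n}=\theta^{n/2}$. We discard the resulting set for each such $Y'$. By Step~3, some such $Y'$ contains $X$. Every function \eqref{eq:sep} with $x,y\in X$ is within $O(\theta^n)$ of a member of $\cF_n$. So none of them vanishes at $z_0$.

It follows that $x\mapsto\pm(v(x),\ell(x))$ is injective on $X$. Indeed, the letters are invertible, so equality of the images of $x$ and $y$ persists when we shift past a common letter in either direction. If $x\ne y$, we eventually reach a function \eqref{eq:sep} that vanishes at $z_0$.

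The pairs $(v,\ell)$ and $(v',\ell')$ of any two points of $X$ satisfy
\begin{equation}\label{eq:mono}
[v,v']\,[\ell,\ell']=1-(\ell v')(\ell'v)\ge0.
\end{equation}
Put $s(x)=\arg v(x)+\arg\ell(x)\in\R/2\pi\Z$. This is well defined and continuous. As $\ell v=1$, the two arguments can be chosen to differ by less than $\pi/2$. Suppose that $s(x)=s(x')$. After a change of sign, the arguments of $v'$ and $\ell'$ exceed those of $v$ and $\ell$ by $\delta$ and $-\delta$, where $|\delta|<\pi/2$. Then \eqref{eq:mono} forces $\delta=0$. So $s$ embeds $X$ in the circle.

For nearby points $x\ne x'$, choose the signs so that the two pairs are close. By \eqref{eq:mono}, each of $[v,v']$ and $[\ell,\ell']$ is zero or has the sign of $s(x')-s(x)$. Applying $T$ divides the first bracket by $\det\tM_{x_0}$ and multiplies the second by it. So $T$ is locally monotone, and Lemma~\ref{circle} applies to $X$. Put $r=\#F$.

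\textbf{Step 5: comparison of cycles.}
Use the extremal norm to define
\begin{equation*}
\varphi(x)=\log\frac{\|\tM_{x_0}\xi(Tx,z_0)\|}{\|\xi(Tx,z_0)\|},\qquad x\in Y.
\end{equation*}
This function vanishes on $X$, so it is $O(\theta^n)$ on $X_n$ for large $n$. Summing it over a period and using Lemma~\ref{dom}(3), we get
\begin{equation}\label{eq:tie}
\phi_w(z_0)=\log\varrho+O(\theta^n)\qquad\forall w\in\cC_n.
\end{equation}

Let $k=\lfloor n^{1/3}\rfloor$. Let $\mathcal{W}_n$ be the set of words $w$ with $w^\infty\in Y$ and $|w|\le rn$ that have at most $rk$ distinct subwords of length $k$. This set depends only on $Y$, $r$ and $n$, and it contains $\cC_n$ for large $n$. By listing the subwords of length $k$ and then cutting $w$ into blocks of that length, we see that
\begin{equation*}
\#\mathcal{W}_n\le rn\,(\#\A)^{rk^2+k}(rk)^{rn/k}=\exp O(n^{3/4}).
\end{equation*}

The dominant eigenvalue of $M_w(z)$ is real for real $z$. So on $9B$ we have $\phi_w=\operatorname{Re}\Phi_w$, where $\Phi_w$ is holomorphic and is real at real points. The functions $\Phi_w$ are uniformly bounded on $8B$, by the Borel--Carath\'eodory inequality.

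Let $\cF_n$ consist of the differences $\Phi_w-\Phi_{w'}$, with $w,w'\in\mathcal{W}_n$, that satisfy $\sup_B|\Phi_w-\Phi_{w'}|\ge\exp(-n^{1/8})$. Condition \eqref{eq:sum} holds with $D_n=n^{1/8}$ and $e^{-l_n}=\theta^{n/2}$, because $7/8>3/4$. We discard the resulting set for each integer $r$. By \eqref{eq:tie}, we must then have
\begin{equation*}
\max_{w,w'\in\cC_n}\ \sup_B|\phi_w-\phi_{w'}|\le\exp(-n^{1/8})\qquad\textrm{for all large }n.
\end{equation*}
Propagation of smallness on the connected set $B\cup\cD$ now contradicts Lemma~\ref{jacobi}.

So the discarded sets cover the set in question. Since $\eps$ was arbitrary, Theorem~\ref{core} is proved.
\end{proof}

To return to $d\times d$ matrices, let $\bS=\bA\cup\{UV\}$. For each word $a$ over $\bA$, including the empty word, put $M_a=VS_aU$ and $\tau_a=|a|+1$. The last paragraph of the next proof is the rank-one argument of \cite{DHLX,Mor}.

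\begin{lem}\label{reduce}
Suppose that $\bS$ is a counterexample and $\rho(\bA)<\rho(\bS)$. Then there is a minimal finite set $\A$ of words such that $\{\rho(\bS)^{-\tau_a}M_a\colon a\in\A\}$ has joint spectral radius $1$. It can be chosen so that $(M_a)_{a\in\A}$ is an exceptional family of invertible, pairwise nonproportional matrices.
\end{lem}

\begin{proof}
Normalize $\rho(\bS)=1$. Then $\|M_a\|$ decays exponentially in $\tau_a$. A product that contains $UV$ is a cyclic permutation of some $S_{a_1}UV\cdots S_{a_n}UV$, which has the same spectral radius as $M_{a_1}\cdots M_{a_n}$. Hence $\rho(M_w)<1$ for all $w$, while $\sup_w\rho(M_w)^{1/\tau(w)}=1$.

By the Berger--Wang formula, the compact set consisting of $0$ and all the $M_a$ has joint spectral radius at most $1$. If it were less than $1$, we would have $\sup_a\|M_a\|<1$ in some norm. With the exponential decay, this would give $\|M_a\|\le\lambda^{\tau_a}$ for all $a$ and some $\lambda<1$, which is impossible. So it equals $1$. The set is not triangularizable, since otherwise $\rho(M_a)=1$ for some $a$.

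Choose a norm as in Theorem~\ref{bar}. There are products of norm $1$ of every length, and they use only the finitely many $a$ with $\|M_a\|=1$. So some finite subfamily has joint spectral radius $1$. Let $\A$ index a minimal one. This family is exceptional. Its members are pairwise nonproportional, because the smaller of two proportional members could be deleted.

By minimality, every $a\in\A$ occurs twice in each sufficiently long product over $\A$ of norm $1$. So $\|M_aM_wM_a\|=\|M_a\|=1$ for some $w$, possibly empty. If $M_a$ were singular, then $M_aM_wM_a=\tr(M_wM_a)M_a$. This would give $\rho(M_wM_a)=1$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmA}}]
Change the basis of $\R^2$ so that $I+tN$ is the matrix with rows $(1,t)$ and $(0,1)$. Then $\ker N$ is the point $\infty$. Suppose that both alternatives fail at $t$. Lemma~\ref{reduce} gives a finite set $\A$ such that $(M_a(I+tN))_{a\in\A}$ is exceptional, where the $M_a=VS_aU$ are invertible and pairwise nonproportional.

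By hypothesis, these $M_a$ are nonscalar and have positive determinants. Since $\infty\notin\Lambda$, the points $\alpha_a=M_a\infty$ are finite and distinct, and so are the points $\beta_a=M_a^{-1}\infty$. So $M_a(I+tN)$ has the form \eqref{eq:jac}. Theorem~\ref{core}, with $p=1$ and $\cD$ the upper half-plane, places $t$ in a set of dimension zero that depends only on $\A$. There are countably many sets $\A$.

Finally, if $\bA=\{S_1\}$ and $\rho(\bS_t)=\rho(\bA)$, then $S_1$ itself attains $\rho(\bS_t)$.
\end{proof}

The remaining two theorems rest on one criterion. For a tuple in $\cM_K$, take $\bA=\{S_1,\ldots,S_{K-1}\}$ and factor $S_K=UV$. A different factorization conjugates all the $M_a$ by one real matrix.

\begin{lem}\label{disc}
Let $\mathcal{Z}\subset\cM_K$ be the set of tuples for which some finite family $(M_a)_{a\in\A}$ is exceptional and consists of invertible matrices that map a common disc into itself. Then $\mathcal{Z}$ is thin.
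\end{lem}

\begin{proof}
Fix $\A$. Write $S_i=U_iV_i$ for $2\le i\le K$, with $U_K=U$ and $V_K=V$. Let $z\in\CC^p$ list the entries of $S_1$ and of all these factors, so that $p=\dim\cM_K+4(K-1)$. Let $\cD$ be the open set of those $z$ for which some disc $\Delta$ satisfies $M_a(z)\Delta\Subset\Delta$ for all $a\in\A$.

The set $\cD$ is connected. Indeed, given $z\in\cD$, let $G_s$ be the matrix $\diag(s,1)$ in a basis that makes $\Delta$ the unit disc. Replacing $U$ by $UG_s$, with $s$ decreasing from $1$ to $0$, gives a path in $\cD$. It ends at a point where $U=u\omega$ for a column $u$ and a row $\omega$, with $\omega VS_au\ne0$ for all $a\in\A$. Every point of this form lies in $\cD$: take for $\Delta$ the complement of a small open disc around $\ker\omega$. These points form a connected set, since they are a continuous image of the complement of a complex hypersurface.

The set $\cD$ contains the upper half of a Jacobi line. Choose positive matrices $A_1,\ldots,A_K\in\mathrm{SL}_2(\Z)$ that freely generate a semigroup. Put $S_i=\diag(A_i,0)$ for $i<K$, let $V=\begin{bmatrix}I&0\end{bmatrix}$, and let $U=V^\top A_K$. The compressions $M_a=A_aA_K$ are nonscalar, pairwise nonproportional, and of determinant $1$. As in the proof of Theorem~\ref{thmA}, a suitable $N$ and a change of basis give a Jacobi line $t\mapsto U(I+tN)$. Its upper half lies in $\cD$, by the remark after \eqref{eq:jac}.

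Now suppose that $z$ is real and that the $M_a(z)$ are invertible and map a disc into itself. Replacing $U$ by $UG_s$ with $s\uparrow1$ shows that $z\in\overline{\cD}$. Apply Theorem~\ref{core} and take the union over $\A$. The full preimage of $\mathcal{Z}$ in $\R^p$ then has dimension at most $p-1$. Locally, a diffeomorphism carries this preimage onto the product of $\mathcal{Z}$ with an open subset of $\mathrm{GL}_2(\R)^{K-1}$. Hence $\dim_{\mathrm H}\mathcal{Z}\le p-1-4(K-1)=\dim\cM_K-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmB}}]
We use induction on $K$, starting from $K=1$, where there are no counterexamples. Let $\bS$ be a nonnegative counterexample in $\cM_K$. If $\rho(\bA)=\rho(\bS)$, then $\bA$ is a nonnegative counterexample in $\cM_{K-1}$. These tuples $\bS$ form a thin set by the induction hypothesis.

Otherwise Lemma~\ref{reduce} applies. The columns of $S_K$ span a pointed planar cone, which is generated by two of them. So we can take $U$ and $V$ nonnegative. The invertible compressions are then nonnegative, and they map the disc $\{\operatorname{Re}\zeta\ge0\}\cup\{\infty\}$ into itself. Thus $\bS\in\mathcal{Z}$, and Lemma~\ref{disc} completes the proof.
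\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thmC}}]
A counterexample $\{S_1,S_2\}$ has $\rho(S_1)<\rho(\bS)$. So Lemma~\ref{reduce} applies, with $M_n=VS_1^nU$. We show that in both cases the pair lies in $\mathcal{Z}$.

\textbf{Case (1).} The hypothesis says that $2\det M_n=(\tr M_n)^2-\tr(M_n^2)\ge0$. So the invertible $M_n$ preserve the closed upper half-plane.

\textbf{Case (2).} Fix $(A,B)$ with $B$ of rank one and $\rho(A)<\rho(\{A,B\})$. Let $\bS\in\cM_2$ be a nearby counterexample, and divide it by $\rho(\bS)$. As a supremum of continuous functions, $\rho(\bS)$ is lower semicontinuous. So the powers of the normalized $S_1$ are bounded, uniformly in a neighbourhood of $(A,B)$.

The singular value decomposition gives bounded factors $U,V$ in which the first column of $U$ and the first row of $V$ are small. Given $\delta>0$, we can therefore choose the neighbourhood so that all entries of all $M_n$, except the lower right ones, have modulus at most $\delta$.

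Call $M_n$ \emph{large} if its lower right entry has modulus at least $1/8$. A large matrix and its transpose map the unit disc into a disc $|\zeta|\le C\delta$. For small $\delta$, the same holds for every product $P$ of large matrices. As in the proof of Lemma~\ref{dom}, $P$ is then a multiple of $\diag(0,1)+O(\delta)$. So, for small $\delta$, we have $\|P\|_\infty\le2\rho(P)\le2$. The other $M_n$ satisfy $\|M_n\|_\infty\le1/4$.

Define $\|y\|=\sup_P\|Py\|_\infty$, where $P$ ranges over the identity and the products of large matrices. In this norm the large matrices have norm at most $1$, and the others have norm at most $1/2$. So products of norm $1$ use only large matrices. By minimality, the family given by Lemma~\ref{reduce} consists of large matrices, and these map the unit disc into itself.
\end{proof}

\section{Illustrative examples}\label{sec3}

The first example shows that, for $d\ge4$, no matrix of rank two shares the property that \cite{DHLX} proves for matrices of rank one.

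\begin{Example}
Let $d\ge4$, and let $B\in\R^{d\times d}$ have rank two. Then $\{A,B\}$ is a counterexample for some $A\in\R^{d\times d}$.
\end{Example}

\noindent Take a $2\times2$ counterexample $\{A_0,A_1\}$ with joint spectral radius $1$ \cite{BM}, and a norm for it as in Theorem~\ref{bar}. Let the columns of $U$ span a plane that meets the kernel and the range of $B$ trivially. The four columns of $U$ and $BU$ are independent. So for small $\eps>0$ there is a matrix $V=O(1/\eps)$ with $VU=A_0$ and $\eps VBU=A_1$. If $\eps$ is small enough, then $\rho(\eps B)<1$ and $\|V(\eps B)^nU\|<1$ for all $n\ge2$. Every product of $UV$ and $\eps B$ then has spectral radius less than $1$, while the joint spectral radius is $1$. We may take $A=UV/\eps$.

\begin{Example}
Let $R_\vartheta$ be the rotation of the plane through $\vartheta$, let $0<|\lambda|\le1$ and $c\ne0$, and put
\begin{equation*}
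S_1=\begin{bmatrix}R_\vartheta&0\\0&\lambda\end{bmatrix},\qquad
V=\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix},\qquad U=cV^\top.
\end{equation*}
\end{Example}

\noindent Here $VS_1^nU=c\,(R_{n\vartheta}+\diag(\lambda^n,0))$. This matrix is nonscalar, and its determinant is $c^2(1+\lambda^n\cos n\vartheta)\ge0$. So Theorem~\ref{thmA} applies for every choice of $\vartheta$, $\lambda$ and $c$, with no arithmetic condition on $\vartheta$.

\begin{Example}
For $d=K=2$, the bound in Theorem~\ref{thmB} is attained.
\end{Example}

\noindent Jenkinson and Pollicott \cite{JP} give a nonempty open set of positive pairs $(A_0,A_1)$ such that $\{A_0,tA_1\}$ is a counterexample for uncountably many $t>0$. So the nonnegative counterexamples project onto a set with interior in the $7$-dimensional space of pairs taken up to scaling of the second matrix. Their Hausdorff dimension is therefore exactly $7=\dim\cM_2-1$.

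\section{Concluding remarks}\label{sec4}

The finiteness theorem for a matrix of rank one extends to rank two, in every dimension, in the following forms.
\begin{itemize}
\item If no compression has negative determinant or is a nonzero scalar matrix, the exceptions have dimension zero on each line allowed in Theorem~\ref{thmA}.
\item The exceptions have codimension at least one among nonnegative tuples in $\cM_K$, among pairs whose compressions have nonnegative determinants, and among pairs near a rank-one pair with $\rho(S_1)<\rho(\bS)$.
\end{itemize}

We have not settled Problem~\ref{prob} for pairs with arbitrary signs far from rank one. Our hypotheses serve only to connect the given real parameter to a Jacobi line through complex parameters at which the products are dominated. This connection is used in Steps~2 and~5 of the proof of Theorem~\ref{core}. We do not know whether it exists when some compressions have negative determinant and there is no common invariant disc. The argument also does not reach rank three, because the order given by \eqref{eq:mono} is special to the plane.

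\end{document}
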